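# Boundary Control of the Complex Ginzburg-Landau Equation with a Space and Time Dependent Coefficient by One Real Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping controllers for the linearized complex Ginzburg-Landau equation $u_t=a\Delta u+b(x,t)u$ act on both the real and the imaginary part of the boundary value. We ask whether one real input is enough, assuming $\Re a>0$ and $\Im a\neq0$. On an interval, for every bounded measurable $b$ and every positive time, the states that a real Dirichlet input can steer to zero form a closed subspace of finite codimension. If the input modulates a carrier $e^{i\omega t}$, every state can be steered to zero for all $\omega$ outside a discrete set. The same holds on smooth bounded domains in any dimension, provided that either the controlled part of the boundary satisfies the multiplier condition or $b$ is Gevrey of order less than $2$ in time. Some such proviso is necessary. On an annulus controlled from its inner circle, a small smooth $b$, Gevrey of every order greater than $2$ in time, makes the codimension infinite for all rational $\omega$.

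## 1 Introduction

We consider the linearized complex Ginzburg-Landau equation (LCGLE)
$$u_t=a\Delta u+b(x,t)u,\qquad (x,t)\in D\times(0,T),\tag{1.1}$$
where $D\subset\mathbb R^d$ is smooth, bounded and connected, $a=a_R+ia_I$ with $a_R>0$, and $b$ is complex, bounded and measurable. Given a nonempty open part $\Gamma$ of the boundary, we prescribe
$$u=e^{i\omega t}p(x,t)\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\partial D\setminus\Gamma.\tag{1.2}$$
The input $p$ is **real**, and the carrier frequency $\omega$ is a fixed real number. The basic case is $D=(0,L)$, $\Gamma=\{0\}$, $\omega=0$. This is the system of Jia [9] with the imaginary input switched off. The drift term allowed there is removed by a gauge factor equal to $1$ at the controlled end, so real inputs remain real.

We assume $a_I>0$ throughout. Conjugation reduces $a_I<0$ to this case and reverses the sign of $\omega$. The case $a_I=0$ must be excluded, since for $b=0$ and $\omega=0$ the input then never reaches $\Im u$.

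Aamo, Smyshlyaev and Krstić [1] stabilized the LCGLE by backstepping, and Jia [9] considered coefficients $b(x,t)$ that are analytic in time. Both designs split the equation into two real equations and use an input for each. Null controllability with complex controls was proved by Rosier and Zhang [15] and by Fu [7]. Recently Xiao and Zhang [16] obtained local null controllability of the cubic equation with one real control acting inside the domain.

With one real *boundary* input, (1.1)–(1.2) is a parabolic system with fewer controls than equations. Such systems have been treated on intervals [6], on cylinders [4], and under geometric control conditions [2]. For $b=0$ the problem is related to the structurally damped plate, whose boundary control was studied in [11, 3]. These works take the coefficients to be independent of time, which permits spectral expansions or transmutation.

Here $b$ depends on both $x$ and $t$. Theorem 2.1 shows that one real input steers all states to zero up to finite codimension, and that the obstruction vanishes for all $\omega$ outside a discrete set. It requires either a geometric condition on $\Gamma$, which always holds on an interval, or a Gevrey condition on $b$ in time. Theorem 3.1 shows that both conclusions can fail when neither condition holds, and that the Gevrey order $2$ cannot be raised. To our knowledge, neither result was known.

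The idea is that the modes $e^{-a\lambda t}$ all rotate in the same direction, and a signal with frequencies of one sign is determined by its real part. We prove that this remains true for the boundary flux, up to a compact error. We borrow the Carleman weights of Fursikov and Imanuvilov [8], M. Riesz's device of integrating the square of an analytic function, Dyn'kin's almost analytic extension [5], and the compactness-uniqueness argument (see [12]). The counterexample glues solutions in the manner of Meshkov [10].

Section 2 contains the positive result. Subsection 2.1 treats the adjoint system, subsection 2.2 compares the real and imaginary parts of its flux, and subsection 2.3 deduces controllability. Section 3 gives the counterexample, and section 4 gives consequences for feedback and for nonlinear equations.

## 2 Dirichlet Problem with One Real Input

Let $\nu$ be the outer normal and $\Sigma=\Gamma\times(0,T)$. We write $\|\cdot\|$ and $\|\cdot\|_\Gamma$ for the norms of $L^2(D)$ and $L^2(\Gamma)$, and $\|\cdot\|_2$ for $L^2$ norms in space and time. We work under one of two hypotheses.

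**(G)** $\|b\|_\infty\le M$, and there is $x_0\notin\overline D$ with $(x-x_0)\cdot\nu\le0$ on $\partial D\setminus\Gamma$.

**(R)** $b\in C^\infty([0,T];L^\infty(D))$ and $\|\partial_t^nb\|_\infty\le MR_0^n(n!)^2$ for all $n\ge0$.

The number $R_0=R_0(D,\Gamma,a)>0$ is fixed in (2.14) below. On an interval, (G) holds for every bounded $b$. Condition (R) allows any $\Gamma$, and holds with some $M$ whenever $b$ is analytic or Gevrey of order less than $2$ in time, uniformly in $x$. Unless stated otherwise, constants $C$ depend only on $D,\Gamma,a,T,M$ and $x_0$.

### 2.1 The Adjoint System and Its Observation

Put $q(x,t)=b(x,T-t)$, and let $\mathcal Z$ be the space of solutions of
$$z_t=a\Delta z+qz,\qquad z|_{\partial D}=0,\qquad z(0)\in H^1_0(D).\tag{2.1}$$
We write $g=\partial_\nu z|_\Gamma$ for the flux. We use the trace inequality
$$\|\partial_\nu v\|_\Gamma^2\le C\|v\|_{H^1}\|v\|_{H^2}\tag{2.2}$$
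and the standard estimates, for $0\le t'<t\le T$,
$$\|z(t)\|+(t-t')^{1/2}\|z(t)\|_{H^1}\le C\|z(t')\|,\qquad \|z\|_{L^2(t',T;H^2)\cap H^1(t',T;L^2)}\le C\|z(t')\|_{H^1}.\tag{2.3}$$

For $u(0)=u_0\in H^{-1}(D)$ and $p\in L^2(\Sigma)$, the solution $u\in C([0,T];H^{-1})\cap L^2(D\times(0,T))$ of (1.1)–(1.2) is defined by transposition. With the bilinear pairing,
$$\langle u(T),z(0)\rangle=\langle u_0,z(T)\rangle-a\int_\Sigma e^{i\omega(T-t)}p(x,T-t)\,g(x,t).$$
Since $\mathcal Z$ is a complex vector space, a real input $p$ gives $u(T)=0$ if and only if
$$\Lambda(z):=\Re\big(a^{-1}e^{-i\omega T}\langle u_0,z(T)\rangle\big)=\int_\Sigma p(x,T-t)\,\Re(e^{-i\omega t}g)\quad\text{for all }z\in\mathcal Z.\tag{2.4}$$

We shall use one weighted identity twice. Write $1/a=\alpha+i\beta$, so that $\alpha>0$, and let $P=a^{-1}\partial_t-\Delta$. If $\psi$ is real and $w=e^\psi z$, then $e^\psi Pz=S_1w+S_2w$, where
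$$S_1=i\beta\partial_t-\Delta-|\nabla\psi|^2-\alpha\psi_t,\qquad S_2=\alpha\partial_t+2\nabla\psi\cdot\nabla+\Delta\psi-i\beta\psi_t.$$
Suppose that $w$ vanishes on $\partial D$, and to infinite order at both ends of the time interval. Integrating the cross term by parts gives
$$\|e^\psi Pz\|_2^2+2\iint_{\partial D}\partial_\nu\psi\,|\partial_\nu w|^2=\|S_1w\|_2^2+\|S_2w\|_2^2+\iint_D\mathcal I,\tag{2.5}$$
where, with $\psi''$ the Hessian in $x$,
$$\begin{aligned}\mathcal I={}&4\psi''(\nabla w,\nabla\bar w)-4\beta\,\Im(\bar w\,\nabla\psi_t\cdot\nabla w)\\&+\big[4\psi''(\nabla\psi,\nabla\psi)-\Delta^2\psi+|a|^{-2}\psi_{tt}+4\alpha\nabla\psi\cdot\nabla\psi_t\big]|w|^2.\end{aligned}$$

The first lemma observes the full complex flux. Estimates of this kind are known [15, 7]. We include a proof because we need an exponent that is independent of $b$.

**Lemma 2.1.** *There is $C_0=C_0(D,\Gamma,a)>0$ such that, whenever $\|b\|_\infty\le M$,*
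$$\|z(t)\|^2\le Ce^{C_0/(t-t')}\int_{t'}^t\|g\|_\Gamma^2,\qquad z\in\mathcal Z,\quad 0\le t'<t\le T.$$

*Proof.* By translating and shortening the interval, it suffices to treat $(0,\tau)$ with $\tau\le1$ small in terms of $M$. There is a smooth $\eta\ge0$ without critical points in $\overline D$ and with $\partial_\nu\eta\le0$ on $\partial D\setminus\Gamma$ [8]. For $\lambda,s\ge1$ put
$$\phi=e^{\lambda\eta},\qquad\theta=\frac{s\tau}{t(\tau-t)},\qquad\psi=\theta(\phi-2\max\phi),\qquad\mathcal J=\iint\theta^3|w|^2+\theta|\nabla w|^2.$$
Then $\theta\ge s/\tau$, $|\theta'|\le\theta^2/s$ and $|\theta''|\le2\theta^3/s^2$. In the next three displays the constants do not depend on $M$, $T$ or $\tau$. For large $\lambda$,
$$\iint\mathcal I\ge c\lambda^4\iint(\theta\phi)^3|w|^2-C\lambda\iint\theta\phi|\nabla w|^2-C_\lambda s^{-1}\mathcal J.$$
The operator $S_1-i(\beta/\alpha)S_2$ contains no time derivative of $w$, and its leading term is $-\Delta$. Apply it to $w$, multiply by $\lambda\theta\phi\bar w$ and integrate. Young's inequality gives
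$$\lambda\iint\theta\phi|\nabla w|^2\le\frac C\lambda\big(\|S_1w\|_2^2+\|S_2w\|_2^2\big)+C\lambda^3\iint(\theta\phi)^3|w|^2+C_\lambda s^{-1}\mathcal J.$$
Fix $\lambda$ and then $s$ large, in terms of $D,\Gamma,a$. Then (2.5) yields
$$\mathcal J\le C\|e^\psi Pz\|_2^2+C\iint_\Gamma\theta e^{2\psi}|g|^2.$$
Since $|Pz|\le M|z|/|a|$ and $\theta\ge1/\tau$, the first term on the right is absorbed for small $\tau$. Finally, $\theta e^{2\psi}$ is bounded, and $e^{2\psi}\ge e^{-C_1/\tau}$ on $(\tau/4,3\tau/4)$ with $C_1=C_1(D,\Gamma,a)$. The lemma follows from (2.3). ∎

### 2.2 Equipartition of the Boundary Flux

We introduce a weight adapted to each hypothesis:
$$\text{(G):}\quad\rho=t^{-1/2}e^\psi,\quad\psi=\frac{s|x-x_0|^2/2-s^{5/2}}t;\qquad\qquad\text{(R):}\quad\rho=e^{-A/t}.$$
The large constants $s=s(D,x_0,a)$ and $A=A(D,\Gamma,a)$ are fixed in the proof below. In both cases $\rho$ is bounded, and it is bounded below away from $t=0$. Put
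$$\|z\|_X^2=\int_\Sigma\rho^2|g|^2,\qquad Q_\omega(z)=\int_\Sigma e^{-2i\omega t}\rho^2g^2.$$
The second integral contains $g^2$, with no complex conjugate. Lemma 2.1 and (2.3) give
$$\|z(t)\|_{H^1}\le C_t\|z\|_X,\qquad0<t\le T.\tag{2.6}$$

**Lemma 2.2.** *Assume (G) or (R). For every $\varepsilon>0$ there are $h\in(0,T)$ and a bounded function $\Theta$, with $\Theta(\omega)\to0$ as $\omega\to+\infty$, such that*
$$|Q_\omega(z)|\le\varepsilon\|z\|_X^2+\Theta(\omega)\|z(h)\|^2,\qquad z\in\mathcal Z,\quad\omega\ge0.\tag{2.7}$$
*Both $h$ and $\Theta$ depend on $b$ only through $M$.*

*Proof.* **Times away from zero.** Fix $h_0>0$ and a bounded function $f(t)$ vanishing on $(0,h_0)$. Consider all solutions with $\|z(h_0/2)\|\le1$ and $\|q\|_\infty\le M$. By (2.3), the Aubin–Lions lemma and (2.2), their fluxes form a relatively compact set in $L^2(\Gamma\times(h_0,T))$. The functions $t\mapsto f(t)\int_\Gamma\rho^2g^2$ therefore form a relatively compact set in $L^1$, on which the Riemann–Lebesgue lemma holds uniformly. So the part of $Q_\omega$ cut off by $f$ is at most $\Theta(\omega)\|z(h_0/2)\|^2$. It remains to treat small times.

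**Small times under (G).** For the weight $\psi$ above, $\psi''=(s/t)\,\mathrm{Id}$, and $|x-x_0|$ is bounded below. Hence, for large $s$,
$$\mathcal I\ge\frac{4s}t|\nabla w|^2+\frac{cs^3-Cs^{5/2}}{t^3}|w|^2-\frac{Cs}{t^2}|w||\nabla w|\ge\frac{|\nabla w|^2}t+\frac{|w|^2}{t^3}.$$
Apply (2.5) to $z$ times a cutoff that equals $1$ on $(0,t_0)$ and $0$ beyond $2t_0$. The boundary term is nonpositive outside $\Gamma$. The potential is absorbed if $t_0$ is small, and the cutoff error is bounded by (2.6). For $W=\rho z$ we obtain
$$\int_0^{t_0}\big(t^{-2}\|W\|^2+\|\nabla W\|^2\big)\,dt\le C\|z\|_X^2.\tag{2.8}$$
The function $W$ satisfies $\mathcal LW=\big(q-(asd+\tfrac12)/t\big)W$, where
$$\mathcal L=\partial_t-a\Delta+2as\,\theta\,(x-x_0)\cdot\nabla-\theta^2\big(s^{5/2}+V\big),\qquad\theta=\frac1t,\quad V=\Big(as^2-\frac s2\Big)|x-x_0|^2.$$

Choose a real $\chi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\chi(2^jt)^2=1$ for $t>0$. For $h=2^{-j}\le t_0/2$, let $W_h=\chi(t/h)W$, extended by zero to $t\in\mathbb R$. In $\mathcal L$, keep $\theta=1/t$ on $[h/2,2h]$ and extend it continuously by constants. Then $1/(2h)\le\theta\le2/h$ and $|\theta'|\le4/h^2$, and (2.8) gives
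$$\|\mathcal LW_h\|_2+h^{-1}\|W_h\|_2+\|\nabla W_h\|_2\le C\|z\|_X.\tag{2.9}$$

Let $\hat f(\xi)=\int e^{-i\xi t}f\,dt$, and let $\Pi$ be the Fourier multiplier with symbol $m(h^2\xi)$. Here $m$ is smooth, equals $1$ on $[0,\infty)$ and vanishes on $(-\infty,-1]$. Since $m'\in C_c^\infty$, the convolution kernel $k_h$ of $\Pi$ satisfies $\|tk_h\|_{L^1}\le Ch^2$. Thus the commutator of $\Pi$ with a bounded Lipschitz function $f(t)$ has norm at most $Ch^2\|f'\|_\infty$. In particular, $[\Pi,\theta]=O(1)$ and $[\Pi,\theta^2]=O(1/h)$. By (2.9), the function $U=\Pi W_h$ satisfies
$$\|\mathcal LU\|_2\le C\|z\|_X.$$

We claim that $\mathcal L$ is coercive on such functions. In the Hermitian product of $L^2(D\times\mathbb R)$, the number $(U_t,U)$ is purely imaginary. Its imaginary part is at least $-h^{-2}\|U\|_2^2\ge-4\|\theta U\|_2^2$. With $\kappa=a_I/(2a_R)$ we get
$$\begin{aligned}\Im(\mathcal LU,U)-\kappa\Re(\mathcal LU,U)&\ge\frac{a_I}2\|\nabla U\|_2^2+(\kappa s^{5/2}-Cs^2)\|\theta U\|_2^2-Cs\|\theta U\|_2\|\nabla U\|_2\\&\ge\frac{a_I}4\|\nabla U\|_2^2+\|\theta U\|_2^2.\end{aligned}$$
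Here $C$ depends only on $D,x_0,a$, and we have fixed $s$ large. It follows that
$$h^{-2}\|U\|_2+h^{-1}\|\nabla U\|_2\le C\|z\|_X,$$
and hence $\|(\partial_t-a\Delta)U\|_2\le C\|z\|_X$. Since $|i\xi+a\lambda|\ge a_R\lambda$ for $\lambda>0$, we also have $\|\Delta U\|_2\le C\|z\|_X$. Now (2.2) gives
$$\|\partial_\nu U\|_{L^2(\Gamma\times\mathbb R)}\le Ch^{1/2}\|z\|_X.\tag{2.10}$$

Put $G=\partial_\nu W_h=\chi(t/h)\rho g$ on $\Gamma$. Then
$$\int_{\mathbb R}e^{-2i\omega t}G^2\,dt=\frac1{2\pi}\int_{\mathbb R}\hat G(\xi)\,\hat G(2\omega-\xi)\,d\xi.$$
For $\omega\ge0$, one of $\xi$ and $2\omega-\xi$ is nonnegative, and at such frequencies $\hat G=\widehat{\partial_\nu U}$. By (2.10),
$$\Big|\int_\Sigma\chi(t/h)^2e^{-2i\omega t}\rho^2g^2\Big|\le Ch^{1/2}\|z\|_X^2.\tag{2.11}$$
The sum over dyadic $h\le h_0$ is at most $Ch_0^{1/2}\|z\|_X^2$. The remaining cutoff vanishes on $(0,h_0)$, so (2.7) follows on taking $h_0$ small.

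**Small times under (R).** Keep $\kappa=a_I/(2a_R)$ and put $\gamma=-\kappa-i$. Then $\Re(a\gamma)=a_I/2>0$. So the equation is parabolic in the complex time direction $\gamma$, although this direction points backward in real time. Choose $\delta\in(0,1)$ such that
$$\Re\frac1{1+\gamma y}\ge1+\frac{\kappa y}2,\qquad0\le y\le\delta.\tag{2.12}$$
Next choose $A\ge C_0$ so large that
$$A\kappa\delta\ge A_1+2,\qquad\text{where }A_1=4\sqrt{AC_0},\tag{2.13}$$
and set
$$\ell=4\delta(A_1+2),\qquad R_0=(e|\gamma|\ell)^{-1}.\tag{2.14}$$
Lemma 2.1 with $t'=t/(1+\sqrt{C_0/A})$ gives
$$e^{-2A/t}\|z(t)\|^2\le Ce^{A_1/t}\|z\|_X^2.\tag{2.15}$$

We first extend the coefficient. Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $0\le\sigma\le1$ define
$$B(t,\sigma)=\sum_{n\ge0}\partial_t^nq(t)\,\frac{(\gamma\sigma)^n}{n!}\,\chi(n\sigma/\ell).$$
On the support of the $n$th term, $n!(R_0|\gamma|\sigma)^n\le e^{-n}$. Differentiation costs only powers of $n$. Thus $B$ is smooth with values in $L^\infty(D)$, $|B|\le2M$, and $B(t,0)=q(t)$.

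In $E=\gamma B_t-B_\sigma$ all terms cancel except those containing $\chi(n\sigma/\ell)-\chi((n+1)\sigma/\ell)$ or $\chi'(n\sigma/\ell)$. These have $n+1\ge\ell/(2\sigma)$ and size at most $C(n+1)^2e^{-n}$. Hence
$$\|E(t,\sigma)\|_\infty\le Ce^{-\ell/(4\sigma)}.$$

Now extend the solution by solving, with zero Dirichlet data,
$$Z_\sigma=\gamma(a\Delta+B)Z,\qquad Z(t,0)=z(t).$$
As $q$ is smooth in time, $z$ is smooth on $(0,T]$ with values in $H^2\cap H^1_0$. Hence $Z$ and $Z_t$ are continuous with values in that space for $\sigma\ge0$, and smooth for $\sigma>0$. The defect
$$Y=Z_t-\gamma^{-1}Z_\sigma=Z_t-(a\Delta+B)Z$$
satisfies $Y_\sigma=\gamma(a\Delta+B)Y+EZ$ and $Y(t,0)=0$. Analytic semigroup smoothing, (2.2) and Duhamel's formula give
$$\|\partial_\nu Z\|_\Gamma\le C\min\big(\sigma^{-3/4}\|z(t)\|,\ \sigma^{-1/4}\|z(t)\|_{H^1}\big),\qquad\|\partial_\nu Y\|_\Gamma\le Ce^{-\ell/(4\sigma)}\|z(t)\|.\tag{2.16}$$

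Put $\zeta=t+\gamma\sigma$ and
$$F(t,\sigma)=e^{-2A/\zeta-2i\omega\zeta}\int_\Gamma(\partial_\nu Z)^2.$$
The integral of $F(t,0)$ over $(0,h_0)$ is the part of $Q_\omega$ that we must estimate. Moreover,
$$\gamma F_t-F_\sigma=2\gamma\,e^{-2A/\zeta-2i\omega\zeta}\int_\Gamma\partial_\nu Z\,\partial_\nu Y.$$
Apply Green's formula to $F\,d\zeta$ on the region $h'<t<h_0$, $0<\sigma<\delta t$, where $h_0<\min(1,T)$. There $|e^{-2i\omega\zeta}|=e^{-2\omega\sigma}\le1$. By (2.12)–(2.16), the contributions are bounded as follows.

- In the interior, $|\gamma F_t-F_\sigma|\le C\sigma^{-3/4}e^{-2/t}\|z\|_X^2$.
- On the side $\sigma=\delta t$, we have $|F|\le Ct^{-3/2}e^{-2/t}\|z\|_X^2$.
- The side $t=h'$ contributes at most $Ce^{-2A/h'}\|z(h')\|_{H^1}^2$, which tends to $0$ with $h'$.
- The side $t=h_0$ contributes at most $C\|z(h_0)\|_{H^1}^2\int_0^1e^{-2\omega\sigma}\sigma^{-1/2}d\sigma$.

Using (2.3), we conclude that
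$$\Big|\int_0^{h_0}F(t,0)\,dt\Big|\le Ce^{-1/h_0}\|z\|_X^2+C_{h_0}(1+\omega)^{-1/2}\|z(h_0/2)\|^2.$$
For small $h_0$ this gives (2.7). ∎

### 2.3 Null Controllability of the System

Let $\mathcal N_\omega$ be the set of all $u_0\in H^{-1}(D)$ for which some real $p\in L^2(\Sigma)$ gives $u(T)=0$. It is a real vector space, and codimensions are taken over $\mathbb R$.

**Theorem 2.1.** *Let $a_R>0$, $a_I>0$ and $T>0$, and assume (G) or (R).*

1. *For every $\omega\in\mathbb R$, the space $\mathcal N_\omega$ is closed and has finite codimension in $H^{-1}(D)$.*
2. *We have $\mathcal N_\omega=H^{-1}(D)$ for all $\omega$ outside a set with no finite accumulation point.*
3. *There are $\omega_0$ and $C$, depending on $b$ only through $M$, such that $\mathcal N_\omega=H^{-1}(D)$ for all $\omega\ge\omega_0$. For these $\omega$ the input can be chosen real-linear in $u_0$, with $\|p\|_{L^2(\Sigma)}\le C\|u_0\|_{H^{-1}}$.*
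4. *If, for a given $\omega$, the states reachable from zero by real inputs at some time $T'<T$ are dense in $H^{-1}(D)$, then $\mathcal N_\omega=H^{-1}(D)$.*

*Proof.* Let $X$ be the completion of $\mathcal Z$ in the norm $\|\cdot\|_X$, regarded as a real Hilbert space. By (2.6), its elements are solutions of the adjoint equation on $(0,T]$. For each $h>0$, the map $z\mapsto z(h)$ is compact from $X$ to $L^2(D)$. The estimate (2.7) and the functional $\Lambda$ extend to $X$, and $\|\Lambda\|\le C\|u_0\|_{H^{-1}}$. Define
$$O_\omega z=\rho\,\Re(e^{-i\omega t}g)\in L^2(\Sigma;\mathbb R).$$
The identity $2(\Re G)^2=|G|^2+\Re(G^2)$ gives
$$2O_\omega^*O_\omega=\mathrm{Id}+\mathcal K_\omega,\qquad(\mathcal K_\omega z,z)_X=\Re\,Q_\omega(z),$$
with $\mathcal K_\omega$ self-adjoint.

Let $\omega\ge0$ and let $z_n\to0$ weakly in $X$. By (2.7), $(\mathcal K_\omega z_n,z_n)_X\to0$. Polarizing with the weakly null sequence $\mathcal K_\omega z_n$ gives $\mathcal K_\omega z_n\to0$ in norm. Thus $\mathcal K_\omega$ is compact. By (2.6) and (2.7), $\|\mathcal K_\omega\|\to0$ as $\omega\to+\infty$, uniformly in $b$.

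Since $O_\omega z=\rho(\cos\omega t\,\Re g+\sin\omega t\,\Im g)$, the family $\mathcal K_\omega$ extends to an entire function of $\omega$, acting on the complexification of $X$. Modulo compact operators it vanishes on $[0,\infty)$, so it is compact for every $\omega$.

Consequently $O_\omega$ has closed range and a finite-dimensional kernel for every real $\omega$. If $\Lambda$ vanishes on this kernel, then $\Lambda(z)=\int_\Sigma f\,O_\omega z$ for some real $f\in L^2(\Sigma)$. The input $p(x,T-t)=\rho f$ then satisfies (2.4). So $\mathcal N_\omega$ contains a closed subspace of finite codimension, which proves part 1.

By the analytic Fredholm theorem [14, Theorem VI.14], if $\mathcal K_\omega$ is an entire family of compact operators and $\mathrm{Id}+\mathcal K_\omega$ is invertible at one point, then it is invertible outside a discrete closed set. At these points $\ker O_\omega=0$, which proves part 2.

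Choose $\omega_0$ so that $\|\mathcal K_\omega\|\le1/2$ for $\omega\ge\omega_0$. Then $\|O_\omega z\|_2\ge\|z\|_X/2$, and the function $f$ of least norm gives part 3.

For part 4, let $z\in\ker O_\omega$. The transposition identity on $(0,T')$ shows that
$$\Re\big(a^{-1}e^{-i\omega T}\langle u(T'),z(T-T')\rangle\big)=0$$
for every state $u(T')$ reachable from zero. By density $z(T-T')=0$, so $z(T)=0$. Thus $\Lambda$ vanishes on $\ker O_\omega$ for every $u_0$. ∎

**Remark 2.1.** Exceptional frequencies do occur. Let $b=0$, and let $\varphi$ be a real Dirichlet eigenfunction of $-\Delta$ with eigenvalue $\lambda$. For $\omega=-a_I\lambda$, the solution $z=ie^{-a\lambda t}\varphi$ has $\Re(e^{-i\omega t}g)=0$, so (2.4) cannot hold for all $u_0$. Thus the sign of $\omega$ in part 3 matters. Likewise, $\omega=0$ is exceptional for $b=ia_I\lambda$, so the codimension in part 1 need not be zero.

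## 3 A Counterexample on the Annulus

Use polar coordinates $(r,\vartheta)$ in $\mathbb R^2$, and take
$$D=\{r_0<r<1\},\qquad\Gamma=\{r=r_0\},\qquad r_0=1/4.$$
The outer circle would satisfy (G), with $x_0=0$, but the inner circle does not. We shall join a whispering gallery mode at the outer circle to a nearly radial wave that the real observation on $\Gamma$ does not detect.

Let $\mathcal A$ consist of the smooth functions $q(x,t)$ that are holomorphic in $t$ on a complex neighbourhood of $[0,T]$ and vanish for $r$ outside a compact subset of $(1/4,1/3)$. For $j\ge1$ define the increasing norms
$$|q|_j=\sup_{|\alpha|\le j,\ n\ge0}\ (n!)^{-2-1/j}\,\|\partial_x^\alpha\partial_t^nq\|_{L^\infty(D\times(0,T))},$$
where $\alpha$ now denotes a multi-index. By Cauchy's inequalities, uniform convergence of all $x$-derivatives on a fixed complex neighbourhood of $[0,T]$ implies convergence in these norms.

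**Lemma 3.1.** *Let $q_0\in\mathcal A$, $\omega\in\mathbb R$, $j\ge1$ and $\varepsilon>0$. There are $q\in\mathcal A$ with $|q-q_0|_j<\varepsilon$, and a smooth solution $z$ of (2.1) with this coefficient, such that*
$$\Re(e^{-i\omega t}g)=0\ \text{ on }\Sigma,\qquad\|z(T)\|<\varepsilon\|\nabla z(T)\|.$$

*Proof.* Choose $r_*<r_1<r_2<r_3<r_4<r_5<1/3$ with $q_0$ supported in $r_0<r<r_*$. Put
$$f=-\frac1{2a}\int_{r_0}^rq_0\,dr.$$
For $r\ge r_*$ this function depends only on $(\vartheta,t)$. Truncate its Fourier series in $\vartheta$ and apply Runge's theorem in the variable $e^t$. This approximates it by finite sums $\sum c_{nl}e^{in\vartheta+lt}$, together with any number of $\vartheta$-derivatives, on a thin complex rectangle around $[0,T]$. Adding to $q_0$ the approximation error times a fixed bump function of $r$, we may assume that $f$ equals such a sum for $r\ge r_*$.

Let $m$ be a large integer, let $j_m$ be the first positive zero of the Bessel function $J_m$, and put $\lambda=j_m^2$. Recall that $j_m/m\to1$ [13, §10.21]. All constants below are independent of $m$.

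**The inner wave.** Put $\mu=-a_R\lambda+i\omega$, $k_l=\sqrt{(\mu+l)/a}$ and $k=k_0$. Then $k_l-k\to0$ and $k/m\to\sqrt{-a_R/a}$. This limit has positive real part and modulus at most $1$. Define
$$v(r)=I_0(kr)-\frac{I_0(kr_0)}{K_0(kr_0)}K_0(kr),$$
so that $v(r_0)=0$ and $a\Delta v=\mu v$. For fixed order and $|\arg\zeta|\le\pi/2-\delta$, as $\zeta\to\infty$, we have [13, §10.40]
$$I_n(\zeta)\sim(2\pi\zeta)^{-1/2}e^\zeta,\qquad K_0(\zeta)\sim(\pi/(2\zeta))^{1/2}e^{-\zeta}.$$
Hence $v$ and each $I_n(k_lr)$ equal $(2\pi kr)^{-1/2}e^{kr}(1+o(1))$ on a complex neighbourhood of any compact subinterval of $(r_0,1)$. On such intervals, therefore,
$$I_n(k_lr)/v\to1,\qquad v'/(kv)\to1\tag{3.1}$$
with all derivatives.

Let $\chi_0(r)$ be a smooth cutoff equal to $0$ for $r\le r_*$ and to $1$ for $r\ge r_1$. For $r\le r_5$ set
$$f_m=f+\chi_0\sum c_{nl}\Big(\frac{I_n(k_lr)}v-1\Big)e^{in\vartheta+lt},\qquad z_2=c_*e^{\mu t}v\,\Big(1+\frac{f_m}k\Big).$$
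Here $|c_*|=1$ is chosen so that $c_*v'(r_0)$ is purely imaginary. Since $f_m=0$ near $\Gamma$, we have $z_2=0$ and $\Re(e^{-i\omega t}\partial_\nu z_2)=0$ on $\Gamma$.

Near $\Gamma$, and also for $r\ge r_1$, the function $z_2$ is a sum of exact solutions of $z_t=a\Delta z$. In general $(\partial_t-a\Delta)z_2=q_1z_2$, where
$$q_1=\frac{k^{-1}(\partial_t-a\Delta)f_m-2a\,(v'/(kv))\,\partial_rf_m}{1+f_m/k}.$$
Extended by zero, $q_1$ belongs to $\mathcal A$. By (3.1), $q_1\to-2a\,\partial_rf=q_0$ in $|\cdot|_j$.

**The outer wave.** Put $J(r)=J_m(j_mr)$, which is positive on $(0,1)$, and
$$z_1=\frac{|v(r_3)|}{J(r_3)}\,J(r)\,e^{im\vartheta-a\lambda t}.$$
This solves $z_t=a\Delta z$ and vanishes at $r=1$. The function $y=rJ'/J$ satisfies
$$ry'=m^2-\lambda r^2-y^2,\qquad y(0+)=m.$$
On $(0,1/3]$ we have $\lambda r^2\le m^2/4$ for large $m$. Thus $y'>0$ where $y=5m/6$, and $y'<0$ where $y=2m$. It follows that $5m/6\le y\le2m$, and so $J'/J\ge5m/2$.

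On the other hand, (3.1) gives $(\log|v|)'\le2m$ on $[r_1,r_5]$. The time factors of the two waves have ratio $e^{-i(a_I\lambda+\omega)t}$. So there are $c,c'>0$ such that, for complex $t$ within distance $c'/m$ of $[0,T]$,
$$|z_1/z_2|\le e^{-cm}\ \text{ for }r_1\le r\le r_2,\qquad|z_2/z_1|\le e^{-cm}\ \text{ for }r_4\le r\le r_5.\tag{3.2}$$
By the Bessel equations and (3.1), $|\partial_x^\alpha z_i|\le C_\alpha m^{|\alpha|}|z_i|$ for $i=1,2$ and $r_1\le r\le r_5$.

**Gluing.** Let $\chi_1(r)$ pass from $0$ to $1$ on $[r_1,r_2]$, and let $\chi_2(r)$ pass from $1$ to $0$ on $[r_4,r_5]$. Put $z=\chi_1z_1+\chi_2z_2$. By (3.2), $z$ has no zeros on these two rings. Define
$$q_2=-a\big([\Delta,\chi_1]z_1+[\Delta,\chi_2]z_2\big)/z$$
on the rings, and $q_2=0$ elsewhere. Then $z$ solves (2.1) with $q=q_1+q_2\in\mathcal A$, and $\Re(e^{-i\omega t}g)=0$.

By (3.2), Cauchy's inequalities and $m^n\le n!\,(2/c)^ne^{cm/2}$, we have on $[0,T]$
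$$|\partial_x^\alpha\partial_t^nq_2|\le C_\alpha m^{|\alpha|+1}e^{-cm}\,n!\,(m/c')^n\le C_\alpha m^{|\alpha|+1}e^{-cm/2}\,C^n(n!)^2.$$
Hence $|q_2|_j\to0$.

Finally, take $t=T$. The monotonicity of $J$, the asymptotics of $v$ and (3.2) give $|z|\le C|z_1(r_5)|$ for $r\le r_5$. For $r_5\le r\le1/3$ we have $|z|\ge|z_1(r_5)|$, and for $r\ge r_5$ we have $\partial_\vartheta z=imz$. Therefore
$$\|z(T)\|\le C\|z(T)\|_{L^2(r>r_5)}\le Cm^{-1}\|\nabla z(T)\|.$$
Taking $m$ large completes the proof. ∎

**Theorem 3.1.** *Let $a_R>0$, $a_I>0$, $T>0$ and $\varepsilon>0$, and let $D,\Gamma$ be as above. There is $b\in C^\infty(\overline D\times[0,T])$ with*
$$\|b\|_\infty\le\varepsilon,\qquad\sup_n\,(n!)^{-s}\|\partial_t^nb\|_\infty<\infty\quad\text{for every }s>2,$$
*such that $\mathcal N_\omega$ has infinite codimension for every rational $\omega$. In particular, parts 1–3 of Theorem 2.1 all fail for this $b$.*

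*Proof.* Let $(\omega_j)_{j\ge1}$ list the rationals, each infinitely often. Starting from $q=0$, apply Lemma 3.1 repeatedly, using $\omega_j$, the norm $|\cdot|_j$ and a tolerance $\varepsilon_j$ at step $j$.

For a fixed initial value, $z(T)\in H^1_0$ and $g\in L^2(\Sigma)$ depend continuously on $q\in L^\infty$. We may therefore choose the $\varepsilon_j$ successively, with sum at most $\varepsilon$, so that the limiting coefficient $q$ admits solutions $z_j\in\mathcal Z$ with
$$\|\nabla z_j(T)\|=1,\qquad\|z_j(T)\|+\|\Re(e^{-i\omega_jt}g_j)\|_{L^2(\Sigma)}\le1/j.\tag{3.3}$$
The convergence holds in every norm $|\cdot|_j$, so $b(x,t)=q(x,T-t)$ has the stated regularity.

Suppose that $\mathcal N_\omega$ has finite codimension for some rational $\omega$. It is the range of the bounded map $(u_0,p)\mapsto u_0$ on the closed space of pairs for which $u(T)=0$. A range of finite codimension is closed. By the open mapping theorem, every $u_0\in\mathcal N_\omega$ has a null control with $\|p\|_2\le C\|u_0\|_{H^{-1}}$.

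Along the indices with $\omega_j=\omega$, consider the functionals
$$u_0\mapsto\Re\big(a^{-1}e^{-i\omega T}\langle u_0,z_j(T)\rangle\big).$$
By (2.4) and (3.3), they tend to zero uniformly on the unit ball of $\mathcal N_\omega$. Since $z_j(T)\to0$ weakly in $H^1_0$, they do so also on the unit ball of a finite-dimensional complement. Hence their norms tend to zero, which contradicts $\|\nabla z_j(T)\|=1$. ∎

## 4 Remarks

**Feedback.** Suppose that (G) or (R) holds on every interval $[nT,(n+1)T]$ with the same $M$, and let $\omega\ge\omega_0$. Apply part 3 of Theorem 2.1 to $e^{-i\omega nT}u(nT+\cdot)$. This gives a real sampled feedback $p(nT+\cdot)=F_nu(nT)$ with $\sup_n\|F_n\|<\infty$. It brings every state to rest in one period, and so stabilizes at any exponential rate. The law uses $b$ over the coming period and is not given by an explicit kernel.

**Nonlinear equations.** The paper [9] closes by asking about coefficients that depend on the solution. Let $b(x,t,u)$ be measurable in $(x,t)$, continuous in $u$ and bounded by $M$. If $\Gamma$ satisfies the geometric condition in (G) and $\omega\ge\omega_0$, then for every $u_0\in H^{-1}(D)$ there are a real input and a solution of $u_t=a\Delta u+b(x,t,u)u$ with $u(0)=u_0$ and $u(T)=0$.

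This follows by the usual fixed point argument. For $v\in L^2(D\times(0,T))$, let $\Phi(v)$ be the set of solutions with coefficient $b(x,t,v)$, initial value $u_0$, final value $0$ and a real input satisfying $\|p\|_2\le C\|u_0\|_{H^{-1}}$. This set is convex, and it is nonempty by part 3. For the equation with $b=0$, the maps from the boundary input and from an $L^2$ source to the solution are compact into $L^2(D\times(0,T))$. Indeed, their transposes are compact by the Aubin–Lions lemma and (2.2). So all the sets $\Phi(v)$ lie in one compact convex set. The graph of $\Phi$ is closed, by weak compactness of the inputs and dominated convergence. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

**The critical order.** For general $D$ and $\Gamma$, Theorem 2.1 covers Gevrey order $2$ with the small constant $R_0$, and Theorem 3.1 excludes every larger order. We do not know whether finite codimension persists at order $2$ with an arbitrary constant.
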